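# The exact rate of random minibatch subgradient algorithms on piecewise smooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel and sequential minibatch subgradient algorithms of Nedić and Necoara on strongly convex problems built from finitely many smooth pieces, such as the constrained Lasso. The known bounds after $t$ iterations are of order $1/t$. We show that, with minibatch size $N$, the correct order is
$$\frac1{t^2}\Big(1+\frac{\ln t}{N}\Big)^2 .$$
The mean squared distance to the solution already decays at this rate with the original stepsizes. Suboptimality and infeasibility do so once a constant is subtracted from the stepsizes. Neither strict complementarity nor independence of the active constraints is needed. On one planar problem with two linear constraints, no deterministic stepsize sequence improves the rate, in $t$ or in $N$. With countably many linear constraints, the exponent of $t$ can fall back to one.

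## 1 Introduction

Support vector machines, constrained control and image reconstruction lead to convex problems with too many constraints to project onto. Nedić and Necoara [1] treat such problems by following each subgradient step for the objective with Polyak steps for $N$ random constraints, taken in parallel or in sequence. They prove $\mathcal O(1/t)$ rates for strongly convex objectives, and they observe the same slope in experiments on a constrained Lasso.

This rate is optimal in the minimax sense, but the classical lower bound chooses a new problem for every $t$. We ask what happens on one fixed problem of the kind used in those experiments. Is the observed slope caused by the problem, by the random feasibility steps, or only by the stepsize? And what does the minibatch contribute?

*Contributions.* Put
$$\varepsilon_N(t)=\frac1t\Big(1+\frac{\ln t}{N}\Big).$$
For both algorithms we prove the following.

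1. On every problem with finitely many smooth pieces that satisfies the usual Slater condition, the stepsizes of [1] give $\mathsf E\|x_t-x^*\|^2=\mathcal O(\varepsilon_N(t)^2)$ (Theorem 1).
2. Shifting these stepsizes so that they vanish at time $t$ gives the same bound for suboptimality and infeasibility (Theorem 2).
3. No deterministic stepsizes and averaging weights give a better order (Theorem 3).
4. With infinitely many constraints, no exponent larger than one holds in general, even for a quadratic objective in the plane (Theorem 4).

Thus, up to problem constants, minibatching gives a linear speedup until $N\approx\ln t$ and none afterwards. This is so even when the parameter $L_N$ of [1] equals one, where the earlier parallel estimate shows no gain. Our results also cover the adaptive extrapolated stepsize proposed in [1]. The constants depend on angles at the solution and can be very large. Remark 2 shows that some such dependence is unavoidable.

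*Related works.* Random Polyak steps go back to [2,3]. For strongly convex objectives, the analyses of random feasibility and penalty methods in [1,4,5,6,7] give at best $\mathcal O(1/t)$. Several of them allow noisy objective gradients, which we do not, but their bounds keep this order for exact gradients. For smooth objectives, Chakraborty and Nedić [8] prove geometric convergence to a tolerance $\epsilon$. Their stepsize is capped at $\epsilon/(2\|\nabla f(x_k)\|^2)$, so the guarantee amounts to order $\epsilon^{-1}\ln(1/\epsilon)$ iterations. Theorem 2 needs $\mathcal O(\epsilon^{-1/2})$ iterations with logarithmic minibatches, and it allows nonsmooth objectives.

Other algorithms reach such rates, or linear ones, by storing dual variables, reducing variance or keeping bundles of cuts [9,10,11]. Our subject is the iteration of [1], which does none of these. Errors proportional to the stepsize are known for decentralized gradient descent [12], and for the distance of subgradient iterates to an active manifold [13]. We do not assume that such a manifold exists.

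Our main tool adapts an idea from reflected dynamics. The Skorokhod map of a polyhedron is shown to be Lipschitz by means of Lyapunov functions that are flat across the facet hyperplanes [14], which can be built as maxima over a lattice of subspaces [15]. We need a nearly Euclidean version, so that strong convexity can still be used. A similar square-root gap between polyhedra and general convex sets appears in approximation bounds for reflected diffusions [16]. Stepsizes that decay linearly to zero are used in [17] to obtain optimal worst-case last iterates.

*Notation.* The norm $\|\cdot\|$ is Euclidean, $\Pi_Z$ is the projection onto $Z$, and $a^+=\max\{a,0\}$. The letter $C$ denotes positive constants that may change from line to line. They depend on the problem, the sampling distribution and the relaxation parameter $\beta$, but never on $k$, $t$, $N$ or the initial point.

*Outline.* Section 1.1 states the assumptions. Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 discusses extensions.

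### 1.1 Problem formulation

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in X=\{x\in Y:\ g_\omega(x)\le0\ \ \forall\omega\in\mathcal A\}.\tag{1}$$

**Assumption 1.**

(a) The set $Y\subset\mathbb R^n$ is a polytope and $\mathcal A$ is finite.

(b) Each of $f$ and the $g_\omega$ is a maximum of finitely many differentiable convex functions on $\mathbb R^n$, called *pieces*, whose gradients are $L$-Lipschitz on $Y$. The pieces of $f$ are $\mu$-strongly convex, with $\mu>0$.

(c) Call $g_\omega$ *curved* if it has a non-affine piece. There are $\bar x\in X$ and $\sigma>0$ such that $g_\omega(\bar x)\le-\sigma$ for every curved $g_\omega$.

The constrained Lasso of [1], with a design matrix of full column rank, satisfies Assumption 1. So does every strictly feasible convex quadratically constrained quadratic program over a box with a strongly convex objective.

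Let $x^*$ be the solution and $f^*=f(x^*)$. Let $D>0$ bound the diameter of $Y$, and let $M_f,M_g>0$ bound the subgradients of $f$ and of the $g_\omega$ on $Y$. Then
$$f(x)-f^*\ge-M_f\operatorname{dist}(x,X),\qquad g_\omega(x)\le M_g\operatorname{dist}(x,X)\qquad(x\in Y).\tag{2}$$

Fix a distribution $\mathbf P$ that gives positive probability to every index. The regularity assumption of [1] then holds: for some $c<\infty$,
$$\operatorname{dist}^2(x,X)\le c\,\mathsf E_{\omega\sim\mathbf P}\big[(g_\omega^+(x))^2\big]\qquad(x\in Y).\tag{3}$$
To see this, recall Hoffman's theorem [18]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Put $G=\max_\omega g_\omega^+(x)$. Some $x'\in Y$ within distance $CG$ of $x$ satisfies all constraints that are not curved. Its largest violation is $G'\le CG$, and $x'+\frac{G'}{G'+\sigma}(\bar x-x')\in X$.

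We describe $Y$ by finitely many affine inequalities $h\le0$, and count these functions $h$ among the constraint pieces. Let $I_f$ be the set of pieces of $f$ that equal $f^*$ at $x^*$. Let $I_g$ be the set of constraint pieces that vanish at $x^*$. For any piece $h$ write $a_h=\nabla h(x^*)$. Choose $r_0>0$ so that, within distance $r_0$ of $x^*$, only pieces in $I_f$ attain $f$ and all constraint pieces outside $I_g$ are negative.

Optimality of $x^*$ gives
$$\langle a_h,w\rangle\le0\ \ \forall h\in I_g\quad\Longrightarrow\quad\max_{h\in I_f}\langle a_h,w\rangle\ge0.\tag{4}$$
Indeed, for small $s>0$ the point $x^*+sw$ lies in $Y$ and violates the constraints by $\mathcal O(s^2)$. Hence $f(x^*+sw)\ge f^*-\mathcal O(s^2)$ by (2) and (3).

## 2 Parallel and sequential random minibatch subgradient algorithms

If $g_\omega(z)>0$, the *Polyak step* for $g_\omega$ at $z$ is $g_\omega(z)d/\|d\|^2$, with any $d\in\partial g_\omega(z)$. Otherwise it is zero. We treat the two methods of [1] together.

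> **Algorithm.** Choose $x_0\in Y$, $N\ge1$, $\beta\in(0,2)$ and stepsizes $\alpha_k\ge0$. For $k\ge1$:
>
> 1. Set $v_k=\Pi_Y[x_{k-1}-\alpha_{k-1}s_{k-1}]$, with any $s_{k-1}\in\partial f(x_{k-1})$.
> 2. Draw indices $\omega_k^1,\dots,\omega_k^N$ and perform one of the following updates.
>
> *Parallel case.* With $p_k^i$ the Polyak step for $g_{\omega_k^i}$ at $v_k$, set
> $$x_k=\Pi_Y\Big[v_k-\frac{\beta_k}N\sum_{i=1}^Np_k^i\Big].$$
>
> *Sequential case.* Start from $z_k^0=v_k$. With $p_k^i$ the Polyak step for $g_{\omega_k^i}$ at $z_k^{i-1}$, set
> $$z_k^i=\Pi_Y[z_k^{i-1}-\beta p_k^i]\quad(i=1,\dots,N),\qquad x_k=z_k^N.$$

In the parallel case, $\beta_k$ may depend on the past and on the current minibatch, subject to
$$\beta\le\beta_k\le\frac{\beta}{L_N^k},\qquad L_N^k=\Big\|\frac1N\sum_ip_k^i\Big\|^2\Big/\frac1N\sum_i\|p_k^i\|^2\le1.$$
We put $L_N^k=1$ if all steps vanish. This range includes the constant and the adaptive extrapolation of [1].

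**Assumption 2.** The indices $\omega_k^i$ are independent, with distribution $\mathbf P$.

For a horizon $t$ and $0\le k\le t$, we use the stepsizes of [1] or their shifted version:
$$\alpha_k=\frac{4}{\mu(k+1)},\tag{5a}$$
$$\alpha_k=\frac4\mu\Big(\frac1{k+1}-\frac1{t+1}\Big).\tag{5b}$$
For $j\le k\le t$, both satisfy
$$\alpha_j-\alpha_k=\frac{4(k-j)}{\mu(j+1)(k+1)},\qquad A_{j,k}:=\sum_{i=j}^{k-1}\alpha_i\ge\frac4\mu\Big(\ln\frac{k+1}{j+1}-1\Big).\tag{6}$$

Write $e_k=x_k-x^*$ and $\Delta_k=\operatorname{dist}(x_k,X)$, and let $\mathcal F_k$ be the history through iteration $k$. The *points of iteration $k$* are $x_{k-1},v_k,x_k$ and, in the sequential case, the $z_k^i$.

### 2.1 Preliminary results

Write the $i$th correction, $\beta_kp_k^i/N$ or $\beta p_k^i$, as $\lambda_k^id_k^i$, where $d_k^i$ is the subgradient used and $\lambda_k^i\ge0$. We take $\lambda_k^i=0$ when the constraint is satisfied. Let $\Lambda_k$ be the sum of the $\lambda_k^i$ that belong to curved constraints. Put $q=\beta(2-\beta)/(cM_g^2)$, enlarging $c$ if necessary so that $q<1$. Our first lemma slightly refines the basic estimates of [1].

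**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) For every $y\in X$, the points $z_k^i$ and $x_k$ lie within distance $\|v_k-y\|$ of $y$.*

*(b) We have $2\sigma\Lambda_k\le D^2$ and $2\sigma\sum_{i=j+1}^k\Lambda_i\le D^2+2DM_fA_{j,k}$.*

*(c) Call iteration $k$ successful if $\Delta_k^2\le(1-q/2)\operatorname{dist}^2(v_k,X)$. Given $\mathcal F_{k-1}$, it fails with probability at most $e^{-qN/8}$.*

*Proof.* In the parallel case, expand the square and use the subgradient inequality together with $\beta_k(2-\beta_kL_N^k)\ge\beta(2-\beta)$. This gives
$$\Big\|v_k-\frac{\beta_k}N\sum_ip_k^i-y\Big\|^2\le\|v_k-y\|^2-\frac{\beta(2-\beta)}N\sum_i\|p_k^i\|^2+2\sum_i\lambda_k^ig_{\omega_k^i}(y).\tag{7}$$
Each sequential step satisfies the same inequality with $N=1$. Projection onto $Y$ does not increase the distance to $y\in X$, so (a) follows.

Taking $y=\bar x$ gives
$$2\sigma\Lambda_k\le\|v_k-\bar x\|^2-\|x_k-\bar x\|^2.$$
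Since $\|v_k-\bar x\|^2\le\|x_{k-1}-\bar x\|^2+2DM_f\alpha_{k-1}$, summation proves (b).

For (c) we may assume $v_k\notin X$. In the sequential case, (3) and (7) give $\mathsf E[\Delta_k^2\mid\mathcal F_{k-1}]\le(1-q)^N\operatorname{dist}^2(v_k,X)$. By Markov's inequality, the failure probability is at most $(1-q)^N/(1-q/2)\le e^{-qN/2}$.

In the parallel case, (7) gives
$$\frac{\Delta_k^2}{\operatorname{dist}^2(v_k,X)}\le1-\frac1N\sum_iU_i,\qquad U_i=\frac{\beta(2-\beta)\,(g^+_{\omega_k^i}(v_k))^2}{M_g^2\operatorname{dist}^2(v_k,X)}.$$
Given $\mathcal F_{k-1}$, the $U_i$ are independent, lie in $[0,1]$ and have mean at least $q$. Chernoff's inequality bounds the probability that $\sum_iU_i<qN/2$ by $e^{-qN/8}$. ∎

The Euclidean analysis pays a term of order $\alpha_k^2$ at each iteration, because the iterates keep crossing kinks and constraint boundaries. We now construct a norm that does not charge for these crossings.

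**Lemma 2.** *Let $B\subset\mathbb R^n$ be finite and let $\kappa>0$. There are a norm $V$ and a number $\eta>0$ such that $\|e\|\le V(e)\le(1+\kappa)\|e\|$, and every $e\ne0$ has a subgradient $w\in\partial V(e)$ with*

*(i) $\big\|w-e/\|e\|\big\|\le\kappa$;*

*(ii) $\langle b,w\rangle\ge0$ for every $b\in B$ such that $\langle b,e\rangle\ge-\eta\|e\|$.*

*Proof.* Rescaling $B$ only changes $\eta$, so assume $\|b\|\le1$ on $B$. Let $\mathcal S$ consist of $\mathbb R^n$ and all intersections of the subspaces $b^\perp$, $b\in B$. Let $\theta$ be the least nonzero value of $\|\Pi_Sb\|$ over $S\in\mathcal S$ and $b\in B$, with $\theta=1$ if there is none. Define
$$\tau_0=0,\qquad\tau_{j+1}=\tau_j+\theta^{-2}\big(\sqrt{\tau_j}+2\eta\big)^2 .$$
Then $\tau_n$ is a fixed multiple of $\eta^2$. For small $\eta$,
$$V(e)=\max_{S\in\mathcal S}\frac{\|\Pi_Se\|}{\sqrt{1-\tau_{\operatorname{codim}S}}}$$
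is a norm between $\|e\|$ and $(1+\kappa)\|e\|$.

By homogeneity, let $\|e\|=1$. Let $S$ attain the maximum, and put $j=\operatorname{codim}S$ and $p=\Pi_Se$. Comparison with $\mathbb R^n$ gives $\|p\|^2\ge1-\tau_j$, hence $\|e-p\|\le\sqrt{\tau_j}$. The vector $w=p/(\|p\|\sqrt{1-\tau_j})$ belongs to $\partial V(e)$, and
$$\|w-e\|\le\frac{\tau_n}{\sqrt{1-\tau_n}}+\sqrt{\tau_n}.$$
This proves (i) for small $\eta$.

Now let $b\in B$ satisfy $\langle b,e\rangle\ge-\eta$. If $\Pi_Sb=0$, then $\langle b,w\rangle=0$. Otherwise $S'=S\cap b^\perp$ belongs to $\mathcal S$ and has codimension $j+1$. By the choice of $S$,
$$\frac{\langle b,p\rangle^2}{\|\Pi_Sb\|^2}=\|p\|^2-\|\Pi_{S'}e\|^2\ge\|p\|^2\,\frac{\tau_{j+1}-\tau_j}{1-\tau_j}\ge\tau_{j+1}-\tau_j.$$
Thus $|\langle b,p\rangle|\ge\sqrt{\tau_j}+2\eta$. On the other hand, $\langle b,p\rangle\ge-\eta-\sqrt{\tau_j}$. Therefore $\langle b,p\rangle>0$. ∎

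In this norm an iteration contracts with no additive error, unless the iterate is already very close to $x^*$. Put
$$\kappa_0=\sigma\min\{1/D^2,\ \mu/(8DM_f)\}.$$

**Lemma 3.** *Under Assumption 1 there are a norm $V$ and constants $K,r>0$, depending only on the problem, such that*
$$K(\Delta_{k-1}+\alpha_{k-1})<\|e_k\|\le r\tag{8}$$
*implies*
$$V(e_{k-1})\ge\big(1+\tfrac34\mu\alpha_{k-1}-\kappa_0\Lambda_k\big)V(e_k).\tag{9}$$

*Proof.* Choose $\kappa\in(0,1)$ such that
$$4L\kappa\le\kappa_0,\qquad\mu(1-\kappa)^2-4L\kappa\ge\tfrac34\mu(1+\kappa).$$
Apply Lemma 2 to
$$B=\{a_h-a_{h'}:h,h'\in I_f\}\cup\{\pm a_h:h\in I_g\}.$$
Let $e=e_k$, and let $w$ be the subgradient at $e$ that the lemma provides.

Put $\delta=\Delta_{k-1}+M_f\alpha_{k-1}$. By Lemma 1(a), every point $z$ of iteration $k$ lies within $\delta$ of $\Pi_X[x_{k-1}]$. Hence $\|z-x_k\|\le2\delta$ and $\Delta_k\le\delta$. For $K$ large and $r$ small, (8) therefore gives
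$$\|z-x_k\|\le\kappa\|e\|,\qquad\|z-x^*\|\le2\|e\|\le r_0,\qquad M_g\Delta_k\le\tfrac\eta2\|e\|,$$
and, for every piece $h$,
$$|h(z)-h(x^*)-\langle a_h,e\rangle|\le2L\|e\|^2+2\|a_h\|\delta\le\tfrac\eta2\|e\|.\tag{10}$$

We apply property (ii) three times.

- Let $h\in I_g$. Then $h(x_k)\le M_g\Delta_k$, so (10) gives $\langle a_h,e\rangle\le\eta\|e\|$. Hence $\langle a_h,w\rangle\le0$. By (4), $\max_{h\in I_f}\langle a_h,w\rangle\ge0$.
- Let $h$ attain $f$ at $x_{k-1}$. Then $h\in I_f$, and (10) gives $\langle a_h-a_{h'},e\rangle\ge-\eta\|e\|$ for all $h'\in I_f$. Hence $h$ attains the preceding maximum, and $\langle a_h,w\rangle\ge0$.
- Let $h$ be a constraint piece with $h(z)\ge0$ at some point $z$ of the iteration. Then $h\in I_g$, and (10) gives $\langle a_h,e\rangle\ge-\eta\|e\|$. Hence $\langle a_h,w\rangle\ge0$.

Next we account for curvature. By (i), the vector $\|e\|w$ lies within $2\kappa\|e\|$ of $z-x^*$. So a piece $h$ with strong convexity modulus $\mu_h\ge0$ satisfies
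$$\langle\nabla h(z)-a_h,w\rangle\ge\frac{\mu_h\|z-x^*\|^2}{\|e\|}-2\kappa L\|z-x^*\|\ge\big(\mu_h(1-\kappa)^2-4L\kappa\big)\|e\|.\tag{11}$$
For an affine piece, the left side is zero.

Finally,
$$e_{k-1}-e_k=\alpha_{k-1}s_{k-1}+\sum_i\lambda_k^id_k^i+\nu,$$
where $\nu$ is a sum of normal vectors to $Y$ at points of the iteration. Thus $\nu$ is a nonnegative combination of gradients of affine pieces that vanish at those points. Each subgradient is a convex combination of gradients of the pieces that attain the maximum where it is evaluated. The last two items above and (11) now give
$$V(e_{k-1})-V(e_k)\ge\langle w,e_{k-1}-e_k\rangle\ge\big(\tfrac34\mu(1+\kappa)\alpha_{k-1}-\kappa_0\Lambda_k\big)\|e\|.$$
Since $\|e\|\le V(e)\le(1+\kappa)\|e\|$, we obtain (9). ∎

The last lemma says that, within distance $R$ of $x^*$, the problem is sharp up to an error of order $R^2$.

**Lemma 4.** *Under Assumption 1 there is $K_1>0$ with the following property. For $0<R\le r_0$, let $Z_R=\{y\in X:f(y)\le f^*+K_1R^2\}$. Then every $x\in Y$ with $\|x-x^*\|\le R$ satisfies*
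$$\operatorname{dist}(x,Z_R)\le C\big((f(x)-f^*)^++\operatorname{dist}(x,X)+R^2\big),$$
*with $C$ independent of $R$.*

*Proof.* Let $e=x-x^*$ and $T=\{w:\langle a_h,w\rangle\le0\ \ \forall h\in I_f\cup I_g\}$. By convexity and (2), $\langle a_h,e\rangle$ is at most $f(x)-f^*$ for $h\in I_f$, and at most $M_g\operatorname{dist}(x,X)$ for $h\in I_g$. By Hoffman's theorem, the point $y=x^*+\Pi_Te$ satisfies
$$\|x-y\|\le C\big((f(x)-f^*)^++\operatorname{dist}(x,X)\big).$$
Since $\|y-x^*\|\le R\le r_0$ and $y-x^*\in T$, we have $y\in Y$, $f(y)\le f^*+LR^2/2$, and $g_\omega(y)\le LR^2/2$ for all $\omega$. By (3), $\Pi_X[y]$ lies within $CR^2$ of $y$. It therefore belongs to $Z_R$ for a suitable $K_1$. ∎

### 2.2 Convergence rates

Use either rule (5a) or (5b). Since $Y$ is bounded, it suffices to consider $t\ge t_0$, with $t_0$ independent of $N$. Set
$$\ell=\Big\lceil\frac{24\ln t}{qN}\Big\rceil,\qquad\text{so that}\qquad\frac\ell t\le C\varepsilon_N(t)\quad\text{and}\quad\ell\le C\ln t.$$
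Let $\mathcal E$ be the event that no $\ell$ consecutive iterations among the first $t$ all fail. By Lemma 1(c),
$$\Pr(\mathcal E^c)\le te^{-qN\ell/8}\le t^{-2}.$$
The estimates that follow hold pathwise on $\mathcal E$.

We begin with feasibility. Put $\rho=\sqrt{1-q/2}$. We always have $\Delta_k\le\Delta_{k-1}+M_f\alpha_{k-1}$, and a success multiplies the right side by $\rho$. Unrolling from $\lfloor k/2\rfloor$ gives
$$\Delta_k\le D\rho^{\lfloor k/(2\ell)\rfloor}+M_f\sum_{j=\lfloor k/2\rfloor}^{k-1}\rho^{\lfloor(k-j)/\ell\rfloor}\alpha_j.$$
The first term is at most $C\ell^2/k^2$. In the sum, (6) gives $\alpha_j\le\alpha_k+8(k-j)/(\mu k^2)$. Moreover, $\sum_{i\ge1}\rho^{\lfloor i/\ell\rfloor}\le C\ell$ and $\sum_{i\ge1}i\rho^{\lfloor i/\ell\rfloor}\le C\ell^2$. Hence
$$\Delta_k\le C\Big(\ell\alpha_k+\frac{\ell^2}{k^2}\Big)\quad(1\le k\le t),\qquad\Delta_k+\alpha_k\le\frac{C\ell}{k+1}\quad(0\le k\le t).\tag{12}$$
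For $k\le\ell$, the second bound uses $\Delta_k\le D$.

Next we localize the iterates. Lemma 1(a), strong convexity, (2) and (12) give
$$\|e_{k+1}\|^2\le(1-\mu\alpha_k)\|e_k\|^2+2M_f\alpha_k\Delta_k+M_f^2\alpha_k^2\le\exp(-\mu\alpha_k)\|e_k\|^2+\frac{C\ell}{(k+1)^2}.$$
By (6), $\exp(-\mu A_{j,k})\le C\big(\frac{j+1}{k+1}\big)^4$, and unrolling yields $\|e_k\|^2\le C\ell/(k+1)$. Thus, for $t_0$ large, $\|e_k\|\le r$ whenever $k_0:=\lfloor\sqrt t\rfloor\le k\le t$.

Now fix $k\in[t/2,t]$. Let $j$ be the last index in $(k_0,k]$ at which (8) fails, and let $j=k_0$ if there is none. Then (9) holds at iterations $j+1,\dots,k$. By Lemma 1(b) and the choice of $\kappa_0$,
$$\kappa_0\Lambda_i\le\tfrac12,\qquad\kappa_0\sum_{i=j+1}^k\Lambda_i\le\tfrac12+\tfrac\mu8A_{j,k}.$$
For $a\ge0$ and $0\le b\le\frac12$ we have $1+a-b\ge(1+a)(1-b)\ge\exp(a-a^2/2-2b)$. Since $\sum_i\alpha_i^2\le C$, it follows that
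$$\prod_{i=j+1}^k\big(1+\tfrac34\mu\alpha_{i-1}-\kappa_0\Lambda_i\big)\ge\frac1C\exp\Big(\frac\mu2A_{j,k}\Big)\ge\frac1C\Big(\frac{k+1}{j+1}\Big)^2.$$
Therefore $\|e_k\|\le C\|e_j\|(j+1)^2/t^2$. If $j=k_0$, this is at most $C/t$. Otherwise $\|e_j\|\le K(\Delta_{j-1}+\alpha_{j-1})\le C\ell/j$. In both cases,
$$\|e_k\|\le R:=C\ell/t\qquad(t/2\le k\le t).\tag{13}$$

This gives our first result. It also covers the weighted average $\hat x_t=\sum_{k=1}^t(k+1)^2x_k\big/\sum_{k=1}^t(k+1)^2$ used in [1].

**Theorem 1.** *Let Assumptions 1 and 2 hold. For both algorithms, both rules (5a) and (5b), and all $t,N\ge1$,*
$$\mathsf E\|x_t-x^*\|^2\le C\,\varepsilon_N(t)^2.$$
*Under (5a), the same bound holds for $\hat x_t$.*

*Proof.* By (13), $\mathsf E\|e_t\|^2\le R^2+D^2t^{-2}$. Rule (5a) does not depend on the horizon, so under it $(k+1)^2\,\mathsf E\|e_k\|^2\le C(1+\ln t/N)^2$ for all $1\le k\le t$. Jensen's inequality gives the claim for $\hat x_t$. ∎

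A distance of order $R$ from $x^*$ still allows an objective error of order $R$. The shifted stepsizes reduce this error to order $R^2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and use rule (5b). For both algorithms and all $t,N\ge1$,*
$$\mathsf E|f(x_t)-f^*|+\mathsf E\operatorname{dist}(x_t,X)\le C\,\varepsilon_N(t)^2.$$

*Proof.* The event $\mathcal E^c$ contributes at most $C/t^2$. We work on $\mathcal E$, with $t_0$ so large that $R\le r_0$. For $t/2\le k\le t$, let $y_k=\Pi_{Z_R}[x_k]$ and $u_k=\|x_k-y_k\|$. Note that $u_k\le R$, because $x^*\in Z_R$.

By (2), $(f(x_k)-f^*)^+\le f(x_k)-f^*+M_f\Delta_k$. Lemma 4 and (13) therefore provide a problem constant $\gamma>0$ such that
$$f(x_k)-f(y_k)\ge\gamma u_k-C(\Delta_k+R^2).$$
Since $y_k\in X$, Lemma 1(a) and the first bound in (12) give, for $k<t$,
$$u_{k+1}^2\le\|v_{k+1}-y_k\|^2\le u_k^2-2\alpha_k\big(f(x_k)-f(y_k)\big)+M_f^2\alpha_k^2\le u_k^2-\gamma\alpha_k(2u_k-b_k),$$
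where $b_k=C(\ell\alpha_k+\ell^2/t^2)$. If $u_k>b_k$, this implies $u_{k+1}\le u_k-\gamma\alpha_k/2$. In every case, $u_{k+1}\le u_k+M_f\alpha_k$.

Rule (5b) satisfies
$$\alpha_k\le\frac{8(t-k)}{\mu t^2}\quad(k\ge t/2),\qquad A_{t-m,t}\ge\frac{2m^2}{\mu(t+1)^2}.$$
In particular, $A_{\lceil t/2\rceil,t}$ stays bounded away from zero, while $R\to0$ uniformly in $N$. Since $u_t\ge0$, for large $t_0$ the inequality $u_k>b_k$ cannot hold throughout $[t/2,t-1]$. Let $j$ be the last index in this range with $u_j\le b_j$, and put $m=t-j-1$. Then
$$u_t\le b_j+M_f\alpha_j-\frac\gamma2A_{j+1,t}\le C\,\frac{\ell(m+1)+\ell^2}{t^2}-\frac{\gamma m^2}{\mu(t+1)^2}.$$
Maximizing the right side over $m$ gives $u_t\le C\ell^2/t^2$. Finally,
$$\Delta_t\le u_t,\qquad-M_fu_t\le f(x_t)-f^*\le K_1R^2+M_fu_t,$$
which proves the theorem. ∎

## 3 Examples of functional constraints that limit the rate

Write $x=(\xi,\zeta)$ and take
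$$Y=[0,1]^2,\qquad f(x)=\tfrac12(\xi-1)^2+\tfrac12\zeta^2,\qquad g_\omega(x)=\xi-\omega\zeta,\qquad x_0=(0,1).\tag{14}$$
The indices lie in $[0,1]$, they are drawn independently, and $\mathbf P(0)=\frac12$. Then $X=\{0\}\times[0,1]$, $x^*=0$, and (3) holds with $c=2$. On $Y$,
$$f(x)-f^*+\operatorname{dist}(x,X)=\tfrac12\|x-x^*\|^2\ge\tfrac12\zeta^2.\tag{15}$$

In this section the stepsizes $\alpha_k\ge0$ are arbitrary deterministic numbers. The output $\tilde x_t$ is any convex combination of $x_1,\dots,x_t$ with deterministic weights. Both the stepsizes and the weights may depend on $t$ and $N$. By (15) and Jensen's inequality, it suffices to bound $\mathsf E\zeta_k$ from below for all $k\le t$.

Every $\alpha_k\ge1$ produces $v_{k+1}=(1,0)$. We may thus assume $\alpha_k\le1$, and then
$$v_{k+1}=(1-\alpha_k)x_k+\alpha_k(1,0).$$
By (7) with $y=0$, all points remain in the unit disc, even before projection. Feasibility steps never decrease $\zeta$. Consequently the projection onto $Y$ never changes $\zeta$, and
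$$\zeta_{k+1}\ge(1-\alpha_k)\zeta_k.\tag{16}$$

Subtracting the Polyak step for $g_\omega$ raises $\zeta$ by $\omega(\xi-\omega\zeta)^+/(1+\omega^2)$. Fix an index $\omega$ and put $\chi=\beta\mathbf P(\omega)\omega/2$. In the sequential case keep only the first sample, and in the parallel case use $\beta_k\ge\beta$. The first coordinate of $v_{k+1}$ is at least $\alpha_k$, so
$$\mathsf E\zeta_{k+1}\ge(1-\chi\omega)(1-\alpha_k)\,\mathsf E\zeta_k+\chi\alpha_k.\tag{17}$$

### 3.1 Two linear constraints

**Theorem 3.** *In (14) let $\mathbf P(0)=\mathbf P(1)=\frac12$, so that Assumptions 1 and 2 hold. For both algorithms, all deterministic stepsizes and weights, and all $t,N\ge1$,*
$$\mathsf E|f(\tilde x_t)-f^*|+\mathsf E\operatorname{dist}(\tilde x_t,X)\ge\tfrac12\mathsf E\|\tilde x_t-x^*\|^2\ge\frac12\Big(\frac{\beta\,\varepsilon_N(t)}{768}\Big)^2.$$

*Proof.* The function $\varepsilon_N$ is nonincreasing on $[1,\infty)$. It is therefore enough to prove $\mathsf E\zeta_t\ge\beta\varepsilon_N(t)/768$ for every $t$. Put $m=\lfloor\log_2t/(2N)\rfloor$. Since $1+\ln t/N\le4\max\{1,m\}$, it suffices to show
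$$\mathsf E\zeta_t\ge\frac{\beta\max\{1,m\}}{192\,t}.\tag{18}$$

Let $Q_j=\prod_{i=j}^{t-1}(1-\alpha_i)$, and give the index $j<t$ the mass $w_j=Q_{j+1}-Q_j=\alpha_jQ_{j+1}$. By (16), $\zeta_t\ge Q_j\zeta_j$. If $Q_0\ge\frac12$, then $\zeta_t\ge\frac12$ and (18) holds. Otherwise $\sum_jw_j\ge\frac12$, and (17) with $\omega=1$ gives
$$\mathsf E\zeta_t\ge\frac\beta4\max_jw_j\ge\frac\beta{8t}.$$
This proves (18) unless $m\ge1$ and every $w_j<m/t$, which we now assume.

Split $\{0,\dots,t-1\}$ into at most $2t/m$ consecutive blocks of length at most $m$. Call a block *heavy* if its mass is at least $m/(8t)$. The other blocks have total mass at most $\frac14$, and every block has mass at most $m^2/t$. Hence there are at least $t/(4m^2)$ heavy blocks.

Call a block $\{j,\dots,k-1\}$ *unlucky* if all samples in iterations $j+1,\dots,k$ equal $1$. Blocks are unlucky independently, each with probability at least $2^{-Nm}\ge t^{-1/2}$. Thus some heavy block is unlucky with probability at least
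$$1-\exp\big(-\sqrt t/(\log_2t)^2\big)\ge\tfrac16.$$
Here we used $\sqrt t/(\log_2t)^2\ge0.22$ for $t>1$.

During an unlucky block the relaxation parameter is $\beta$, also in the parallel case, where $L_N^i=1$. Each feasibility step then moves the point along the segment to its mirror image across the diagonal. The step stays in $Y$, preserves $\xi+\zeta$, and leaves $\zeta\ge\frac\beta4(\xi+\zeta)$. An objective step replaces $\xi+\zeta$ by $(1-\alpha_i)(\xi+\zeta)+\alpha_i$. At the end of the block, therefore,
$$\zeta_k\ge\frac\beta4\Big(1-\prod_{i=j}^{k-1}(1-\alpha_i)\Big).$$
If the block is also heavy, then $\zeta_t\ge Q_k\zeta_k\ge\frac\beta4(Q_k-Q_j)\ge\beta m/(32t)$. This proves (18). ∎

**Remark 1.** Theorem 2 fails without the shift. In this example take $\beta=1$ and rule (5a). With probability $2^{-N}$ all samples of iteration $k$ equal $1$, and then $\xi_k\ge\frac12\min\{1,4/k\}$. Hence $\mathsf E\operatorname{dist}(\tilde x_t,X)\ge2^{-N-1}/t$. Here the slope $1/t$ is caused by the stepsize alone.

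### 3.2 Infinitely many linear constraints

**Theorem 4.** *In (14) let $\mathbf P(2^{-j})=1/(2j(j+1))$ for $j\ge1$. This problem satisfies the standing assumptions of [1]. There is an absolute constant $c_0>0$ such that, for both algorithms, all deterministic stepsizes and weights, all $N\ge1$ and all $t\ge2$,*
$$\mathsf E|f(\tilde x_t)-f^*|+\mathsf E\operatorname{dist}(\tilde x_t,X)\ge\tfrac12\mathsf E\|\tilde x_t-x^*\|^2\ge\frac{c_0\beta^2}{t\ln^4t}.$$

*Proof.* The objective is strongly convex, all subgradients are bounded on $Y$, and (3) holds with $c=2$. Choose $j$ with $4^{j-1}\le t<4^j$, and use (17) with $\omega=2^{-j}$. Then
$$\chi\omega\le\frac1{4t},\qquad\chi\ge\frac{\beta}{8j(j+1)\sqrt t}.$$
Since $\zeta_0=1\ge\chi$, induction gives $\mathsf E\zeta_k\ge(1-\chi\omega)^k\chi\ge\frac34\chi$ for all $k\le t$. The claim follows from (15) and $j=\mathcal O(\ln t)$. ∎

**Remark 2.** For a given $t$, take only the two indices $0$ and $t^{-1/2}$, with equal probabilities. The same induction gives $\mathsf E\|\tilde x_t-x^*\|^2\ge\beta^2/(64t)$ for every $N$. So the constants in Theorems 1 and 2 cannot be bounded in terms of $\mu,L,D,M_f,M_g,c,n$ and $|\mathcal A|$ alone. It also follows that the term of order $1/t$ in [1] that does not improve with $N$ is needed in a uniform bound on the total error, even for a quadratic objective.

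## 4 Extensions

First, independence within a minibatch is needed only for the dependence on $N$. Fix $N$, and suppose that, given the past, each constraint belongs to the next minibatch with probability at least $\pi>0$. This covers the partition sampling used in the experiments of [1].

By (3), some index $\omega$ satisfies $g_\omega(v_k)\ge\operatorname{dist}(v_k,X)/\sqrt c$ whenever $v_k\notin X$. Suppose that this index is drawn. In the sequential case each step has length at most $2\|p_k^i\|$, so $g_\omega(v_k)\le2M_g\sum_i\|p_k^i\|$. In the parallel case, $g_\omega(v_k)\le M_g\max_i\|p_k^i\|$. In both cases (7) gives
$$\Delta_k^2\le\Big(1-\frac q{4N}\Big)\operatorname{dist}^2(v_k,X).$$
With this notion of success, Section 2.2 applies with $\ell=\lceil3\ln t/\pi\rceil$. Theorems 1 and 2 then hold with the rate $\mathcal O(\ln^2t/t^2)$, and with constants that also depend on $N$ and $\pi$.

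Second, polyhedrality of $Y$ was used only near $x^*$ and in deriving (3). If (3) is assumed, $Y$ may be any compact convex set that coincides with a polyhedron near $x^*$, for instance one that contains $x^*$ in its interior.

Finally, if $X=Y$, every iteration is successful and we may take $\ell=1$. The projected subgradient method for an objective as in Assumption 1(b) then satisfies $\|x_t-x^*\|=\mathcal O(1/t)$ under either rule, and $f(x_t)-f^*=\mathcal O(1/t^2)$ under (5b).

## 5 Conclusions

On a fixed problem with finitely many smooth pieces, the algorithms of [1] reach the rate $(1+\ln t/N)^2/t^2$ after a shift of the stepsizes, and no deterministic schedule does better in general. The logarithm comes from long runs of iterations that miss a binding constraint, and a minibatch of logarithmic size removes it. With infinitely many constraints the exponent one cannot be improved. We have not determined the best dependence of the constants on the geometry at the solution, and our lower bounds do not cover objective stepsizes chosen adaptively.
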